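\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ups}{\upsilon}
\newcommand{\upss}{\upsilon^{*}}
\newcommand{\hups}{\widehat{\upsilon}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sup-norm Fisher expansions without diagonal dominance\\ in log-concave exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
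Let independent observations follow a correctly specified exponential family with natural parameter $\upss\in\R^p$. Suppose that no observation carries more than a fraction $1/N$ of the Fisher information $F$ in any direction. We ask how large $N$ must be for efficient componentwise inference. If the sufficient statistic of each observation has a log-concave density on an affine subspace of dimension at most $d$, then $N\ge C\log(2d)\log(2p)$ is enough. Under this condition the minimum variance unbiased estimator has covariance at most $(1+C\tau^2)F^{-1}$, where $\tau^2=\log(2d)/N$. In any fixed basis, it obeys the Fisher expansion with a standardized sup-norm remainder of order $\tau\log(2p)$. No diagonal dominance, sparsity, smoothness bound or bound on the parameter is assumed. The dimension may thus be as large as $\exp(c\sqrt n)$ for an i.i.d.\ sample of size $n$, and $\exp(cN)$ for regression with scalar responses. A smoothed estimator has the same expansion when log-concavity is replaced by a moment condition and Cheeger's inequality. The maximum likelihood estimator can fail in this range, and under Euclidean smoothness alone every estimator may need $n\gtrsim p$ to be root-$n$ accurate. Discrete responses are not covered. Ranking from graded pairwise comparisons serves as an example.
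\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10, 62E17. Secondary 62J12, 60F05.

\section{Introduction}

Consider independent random vectors $Y_1,\dots,Y_n$ in $\R^p$ with distributions
\begin{equation}\label{model}
 \P_{\ups}(Y_i\in dy)=\exp\{\ip{\ups}{y}-\phi_i(\ups)\}\,\mu_i(dy),
\end{equation}
where the measures $\mu_i$ are known. Put $S=\sum_iY_i$ and $\phi=\sum_i\phi_i$. The true parameter $\upss$ lies in the interior $\varUpsilon$ of the set $\{\phi<\infty\}$. The negative log-likelihood $\phi(\ups)-\ip{S}{\ups}$ differs from its expectation by the linear term $\ip{A}{\ups}$ with $A=\E S-S$. Maximum likelihood is therefore a linearly perturbed optimization problem. Write $F_i=\nabla^2\phi_i(\upss)$, and assume throughout that $F=\sum_iF_i$ is positive definite. Inference with an estimator $\hups$ rests on the \emph{Fisher expansion}
\begin{equation}\label{fisher}
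 \ip{a}{\hups-\upss}\approx-\ip{a}{F^{-1}A}.
\end{equation}
Its error should be small compared with $\sigma_a=\|F^{-1/2}a\|$, preferably for many vectors $a$ at once. Define the \emph{effective sample size} $N$ by
\begin{equation}\label{N}
 N^{-1}=\max_{i\le n}\|F^{-1/2}F_iF^{-1/2}\| .
\end{equation}
The critical dimension problem asks how large $p$ may be, in terms of $N$, for \eqref{fisher} to hold. Three situations motivate it.

\medskip\noindent\textbf{Setup 1: An i.i.d.\ sample.}
If all the $\mu_i$ coincide, then $N=n$ at every $\upss$. Log-concave examples are exponential tilts of the uniform law on a convex body, Gaussian laws truncated to a known convex set, and linear images of Wishart laws with enough degrees of freedom. The coordinates of one observation may be dependent, and $p$ may exceed $n$.

\medskip\noindent\textbf{Setup 2: Regression with a fixed design.}
Here $Y_i=y_i\varPsi_i$ with a scalar response $y_i$ and a design vector $\varPsi_i$, and $1/N$ is the largest leverage. Gamma regression with the canonical link and known shape at least one is log-concave.

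\medskip\noindent\textbf{Setup 3: Ranking.}
If each $\varPsi_i$ is a difference of two coordinate vectors, then $F$ is a weighted graph Laplacian. All the skill differences matter simultaneously, so the natural loss is a sup-norm.

\medskip\noindent\textbf{Prior works.}
For the maximum likelihood estimator (MLE) in exponential families, the condition $p^2\ll n$ goes back to Portnoy \cite{Po88}. Lin et al.\ \cite{Lin} show that a jackknife correction of a general $Z$-estimator works for $p^{3/2}\ll n$, up to logarithms. Koltchinskii \cite{Ko} reaches $p\le n^{\alpha}$ for any $\alpha<1$ by an iterated bootstrap under high-order smoothness. His results include log-concave exponential families and also cover nonlinear functionals.

Much larger dimensions are known to be possible in structured models. For the Bradley--Terry--Luce (BTL) model on a random graph, Gao, Shen and Zhang \cite{GSZ} need only a polylogarithmic degree. General graphs are studied in \cite{Chen,HLX,YM}. Our starting point is Spokoiny \cite{Sp}, who explains this phenomenon through perturbed optimization. With $D^2=\operatorname{diag}(F)$, he bounds the error of the perturbed minimizer $\widetilde\ups$ by
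\begin{equation}\label{Sp}
 \|D^{-1}\{F(\widetilde\ups-\upss)+A\}\|_\infty\le\tau\,\|D^{-1}A\|_\infty^2 .
\end{equation}
The constant $\tau$ is typically of order $N^{-1/2}$, so that $N\gg\log p$ suffices. The proof needs strict diagonal dominance of $D^{-1}FD^{-1}$ and bounds on third derivatives in the sup-norm. Both conditions depend on the basis. In the BTL example of \cite{Sp}, the first one is enforced by a ridge penalty as large as the information itself, which shifts the target of estimation.

We use a different, classical estimator. Let $e^{-U}$ be the density of $\mu_1*\dots*\mu_n$, and set
\begin{equation}\label{est}
 \hups=\nabla U(S).
\end{equation}
Its unbiasedness for regular densities is the Stein--Hudson identity \cite{Hu}. In fixed dimension, the efficiency of minimum variance unbiased estimators was studied in \cite{Po77}. The related method of score matching is efficient up to factors that involve a Poincar\'e constant \cite{KHR}.

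The error $\hups-\upss$ is the location score of $S$. This links \eqref{fisher} to the central limit theorem in Fisher information. On the line, Johnson and Barron \cite{JB} and Artstein et al.\ \cite{ABBN} proved the rate $1/n$ under a Poincar\'e inequality. Nourdin, Peccati and Swan \cite{NPS} expressed the score of a sum through the Stein kernel of one part and the score of the other; our identity \eqref{halves} is of this type. The resulting bounds grow at least linearly in the Fisher information of the summands. For a log-concave vector that quantity can be infinite, and the elementary bound for a sum of three such vectors is a power of $p$. Stein kernels were constructed by duality in \cite{CFP}, and a Gaussian approximation over rectangles for the log-concave sum $S$ itself is given in \cite{FK}.

\medskip\noindent\textbf{Contribution of this paper.}
We show that a bound like \eqref{Sp} can be obtained from the isoperimetry of the noise, with no condition on the pattern of the Hessian.

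\smallskip\noindent\textbf{(1) Score of a sum:}
Under a moment condition and Cheeger's inequality, the initial Fisher information of a sum is forgotten \emph{exponentially fast} as summands are added (Proposition~\ref{Pforget}). This is the main new step. One consequence concerns $n\ge C\log^2(2p)$ independent isotropic log-concave vectors in $\R^p$. The Fisher information matrix of their normalized sum is within $C\log(2p)/n$ of the identity in operator norm.

\smallskip\noindent\textbf{(2) Fisher expansion and sup-norm accuracy:}
Let each $\mu_i$ have a log-concave density on an affine subspace of dimension at most $d$. Put $\tau^2=\log(2d)/N$ and $\zz^2=\xx+\log p$ with $\xx\ge2$. If $\tau\zz\le c$, then $\hups$ is unbiased, $\Var(\hups)\le(1+C\tau^2)F^{-1}$, and with probability at least $1-4e^{-\xx}$
\[
 \max_{j\le p}\frac{|(\hups-\upss+F^{-1}A)_j|}{(F^{-1})_{jj}^{1/2}}\le C\tau\zz^2 .
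\]
The constants are absolute. The same bound holds in the normalization of \eqref{Sp}, and $\nabla^2U(S)$ gives valid standard errors; see Theorems~\ref{Tmain} and~\ref{Tsup}. To our knowledge, efficient inference for general log-concave exponential families was not previously available for any $p\ge n$. Theorem~\ref{Tgen} extends the expansion to a smoothed estimator under the two conditions named in~(1).

\smallskip\noindent\textbf{(3) Two obstructions:}
The MLE can have a bias of order $\sqrt p/n$ in one coordinate of a log-concave model. In a smooth model with poor isoperimetry, every estimator can have an error of order $\min(1,\sqrt p/n)$.

\smallskip
Unlike the deterministic bound \eqref{Sp}, our results require a correctly specified model. They do not cover lattice distributions, in particular the binary BTL model. We do not analyze the cost of computing \eqref{est}.

\medskip\noindent\textbf{Organization of the paper.}
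Section~\ref{Sscore} treats the score of a sum. Section~\ref{Sfisher} derives the statistical results, and Section~\ref{Sobst} presents the two obstructions. Each of these sections ends with its proofs. Appendix~\ref{Arank} contains the ranking example, and Appendix~\ref{Atools} states the external results that we use.

\section{The score of a sum of independent vectors}\label{Sscore}

Let $X_1,\dots,X_n$ be independent centered vectors in $\R^p$ whose covariances $\varSigma_i$ satisfy $\sum_i\varSigma_i=I_p$. Put $X=\sum_iX_i$ and $\sigma_i^2(u)=u^\top\varSigma_iu$. For a set $\II$ of indices, $X_\II$ and $\varSigma_\II$ denote the corresponding partial sums.

We write $\|\cdot\|$ for the Euclidean and operator norms, $|\xi|_q=(\E\|\xi\|^q)^{1/q}$, and $q'=q/(q-1)$. Matrix inequalities refer to the semidefinite order. A \emph{test function} is a smooth function that is bounded together with each of its derivatives.

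\subsection{Conditions}

\begin{description}
\item[$(\mathcal E)$] \emph{For all $i$, all $u\in\R^p$ and all $r\ge2$, it holds $|\ip{u}{X_i}|_r\le\varkappa\,r\,\sigma_i(u)$.}
\item[$(\mathcal C)$] \emph{For all $i$ and all test functions $f$, it holds}
\[
 \inf_{m\in\R}\E|f(X_i)-m|\le\tau\,\E\|\nabla f(X_i)\| .
\]
\end{description}
Condition $(\mathcal C)$ is Cheeger's inequality. If each $X_i$ is log-concave on a subspace of dimension at most $d$, then $(\mathcal E)$ holds with an absolute $\varkappa$, and $(\mathcal C)$ holds with
\begin{equation}\label{KLS}
 \tau^2=C\log(2d)\,\max_i\|\varSigma_i\| ;
\end{equation}
see Appendix~\ref{Atools}. Below, $C$ and $c$ are positive constants that depend only on $\varkappa$ and may change from line to line. In the log-concave case they are absolute.

\subsection{Exponential forgetting and the score expansion}

Fix $q\ge2$. Call a random vector $W$ \emph{$(\alpha,\beta)_q$-regular} if, for every test function $f$,
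\begin{equation}\label{reg}
 \|\E\nabla f(W)\|\le\alpha\,|f(W)|_{q'}+\beta\,|f(W)|_2 .
\end{equation}
By conditioning and Jensen's inequality, this property survives the addition of an independent vector. Since $q'\le2$, a regular vector has a \emph{score} $\rho$: a square integrable function of $W$ with $\E\nabla f(W)=\E\rho f(W)$. Then $W$ has a density $\pi\in W^{1,1}(\R^p)$, and $\rho=-\nabla\log\pi(W)$. For $\alpha=0$ we omit $q$; in that case \eqref{reg} says that the Fisher information matrix $\E\rho\rho^\top$ is at most $\beta^2I_p$.

\begin{proposition}\label{Pforget}
Suppose that
\begin{itemize}
\item $(\mathcal E)$ and $(\mathcal C)$ hold, and $\tau^2\log(2p)\le c$;
\item the index set $\II$ satisfies $\varSigma_\II\ge I_p/32$;
\item $Z$ is $(0,B)$-regular and independent of $(X_i)_{i\in\II}$.
\end{itemize}
Then $Z+X_\II$ is $(C\sqrt q,\,Be^{-c/\tau^2})_q$-regular for every $2\le q\le\tau^{-2}$.
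\end{proposition}

A crude initial bound $B$, polynomial in $p$, therefore disappears once $\tau^{-2}$ exceeds a multiple of $\log p$. This leads to the following expansion.

\begin{theorem}\label{Tscore}
Suppose that
\begin{itemize}
\item every $X_i$ is log-concave, and $(\mathcal C)$ holds;
\item $\xx\ge2$ and $\tau^2(\xx+\log p)\le c$.
\end{itemize}
Let $e^{-V}$ be the density of $X$, and put $\rho=\nabla V(X)$, $H=\nabla^2V(X)$. Then
\begin{equation}\label{smean}
 \E\rho=0,\qquad I_p\le\E\rho\rho^\top=\E H\le(1+C\tau^2)I_p .
\end{equation}
For each unit vector $u$, with probability at least $1-4e^{-\xx}$,
\begin{equation}\label{stail}
 |\ip{u}{\rho-X}|\le C\tau\xx,\qquad
 |\ip{u}{\rho}|\le\sqrt{2\xx}+C\tau\xx,\qquad
 |u^\top Hu-1|\le C\tau\xx^{3/2}.
\end{equation}
\end{theorem}

\begin{remark}
The function $V$ is convex, so both derivatives exist almost surely. The summands need not have finite Fisher information; they may be uniform on convex bodies. If $\varSigma_i=I_p/n$ for all $i$, then \eqref{KLS} and \eqref{smean} give $\|\E\rho\rho^\top-I_p\|\le C\log(2p)/n$ for $n\ge C\log^2(2p)$.
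\end{remark}

\subsection{Score of a sum. Proofs}

We first turn Cheeger's inequality into an integration by parts formula for each summand.

\begin{lemma}\label{Lfield}
Assume $(\mathcal E)$ and $(\mathcal C)$. For every $i$ and every unit vector $u$, there is a random vector $v_{i,u}$, a Borel function of $X_i$, such that for all test functions $f$
\begin{equation}\label{stein}
 \E\ip{u}{X_i}f(X_i)=\E\ip{v_{i,u}}{\nabla f(X_i)} .
\end{equation}
Moreover, $\E v_{i,u}=\varSigma_iu$, $\sigma_i(u)\le C\tau$, and $|v_{i,u}|_r\le Cr\tau\sigma_i(u)$ for all $r\ge2$.
\end{lemma}

\begin{proof}
Write $\eta=\ip{u}{X_i}$, $\sigma=\sigma_i(u)$, and $f$ for $f(X_i)$. If an event $E$ has probability at most $2^{-k}$ with $k\ge1$, then H\"older's inequality with exponent $k+1$ gives $\E|\eta|\ind_E\le4\varkappa k2^{-k}\sigma$.

Choose $t_1\le t_2\le\dots$ with $\P(f>t_k)\le2^{-k}\le\P(f\ge t_k)$. Put $f_k=\min\{(f-t_k)_+,\,t_{k+1}-t_k\}$, so that $\sum_kf_k=(f-t_1)_+$ almost surely. Each $f_k$ is a uniform limit of test functions $\chi(f)$ with $\chi(t_k)=0$ and $0\le\chi'\le\ind_{(t_k,t_{k+1})}$. Zero is a median of $\chi(f)$, so $(\mathcal C)$ gives
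\[
 2^{-k-1}(t_{k+1}-t_k)\le\E f_k\le\tau\,\E\|\nabla f\|\ind\{t_k<f<t_{k+1}\}.
\]
Hence $\E|\eta|f_k\le8\varkappa k\sigma\tau\,\E\|\nabla f\|\ind\{t_k<f<t_{k+1}\}$. We sum over $k$, treat $(t_1-f)_+$ in the same way, and use $\E\eta=0$. The result is
\begin{equation}\label{dual}
 |\E\eta f|\le8\varkappa\sigma\tau\,\E\varLambda\|\nabla f\| ,
\end{equation}
where $\varLambda$ is a nonnegative integer-valued function of $X_i$ with $\P(\varLambda=k)\le2^{1-k}$. In particular, $|\varLambda|_r\le Cr$.

Let $\mathcal K$ be the set of vector functions $v$ of $X_i$ with $|v|_r\le Cr\tau\sigma$ for all $r\ge2$. It is convex and weakly compact in $L_2$. For $C$ large enough, \eqref{dual} implies $\E\eta f\le\max_{v\in\mathcal K}\E\ip{v}{\nabla f}$ for every test function $f$. Test functions form a vector space. So the separation theorem in $\R^m$ shows that \eqref{stein} can be satisfied by some $v\in\mathcal K$ for any $m$ of them simultaneously. By compactness, one $v\in\mathcal K$ serves for all.

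Approximating linear functions by test functions yields $\E v=\varSigma_iu$. Finally, $\sigma^2=\ip{u}{\E v}\le C\tau\sigma$.
\end{proof}

We record four elementary estimates. Expanding the exponential, and using the Cauchy--Schwarz inequality in the second line, we obtain for unit $u$
\begin{align}
 \E e^{s\ip{u}{X_i}}&\le1+\tfrac12s^2\sigma_i^2(u)(1+C\tau|s|), && |s|\le c/\tau,\label{M1}\\
 \E\|v_{i,u}\|^2e^{s\|v_{i,u}\|}&\le C\tau^2\sigma_i^2(u), && 0\le s\le c/\tau^2.\label{M2}
\end{align}
Following Pinelis \cite{Pi}, we use the function $\cosh\|w\|$, whose Hessian is at most $\cosh\|w\|\,I_p$. By Taylor's formula,
\begin{equation}\label{cosh}
 \cosh\|w+z\|\le\cosh\|w\|+\frac{\sinh\|w\|}{\|w\|}\ip{w}{z}+\tfrac12\|z\|^2e^{\|z\|}\cosh\|w\| .
\end{equation}
Lastly, suppose that $\E\cosh(s\|\xi\|)\le e^{Cb^2s^2}$ for $0\le s\le c/(b\tau)$. The inequality $t^q\le q^q\cosh t$ and the choice $s=c\sqrt q/b$ then give
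\begin{equation}\label{mom}
 |\xi|_q\le Cb\sqrt q,\qquad 2\le q\le\tau^{-2}.
\end{equation}

\paragraph{Proof of Proposition~\ref{Pforget}.}
Put $W=Z+X_\II$ and fix a unit vector $w_0$. We must bound $\E\ip{w_0}{\nabla f(W)}$. The idea is to visit the summands in random order. Each of them absorbs part of the current direction $w$ through \eqref{stein}, and only the final residual is passed to $Z$.

\emph{Construction.} Give each $i\in\II$ an independent standard exponential clock. Let $R_t$ be the set of indices whose clocks have not rung by time $t$. Put $\delta=1/200$ and $\varOmega_t=\{\varSigma_{R_t}\ge\delta I_p\}$. These events decrease in $t$. The set $R_1$ contains each index independently with probability $1/e$, and $\|\varSigma_i\|\le C\tau^2$. So the matrix Chernoff bound \eqref{chernoff} gives $\P(\varOmega_1)\ge1/2$.

Let $u(w)$ be a Borel map into a finite set of unit vectors, with $\|u(w)-w/\|w\|\|\le\delta/2$ for $w\ne0$. Define
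\[
 \varGamma=8/\delta,\qquad\lambda=c_1/\tau^2,\qquad\gamma(w)=\varGamma\tanh(\lambda\|w\|),
\]
with a small constant $c_1$ to be fixed below. Start from $(w_0,\xi_0)$ with $\xi_0=0$. When clock $i$ rings, replace the current pair $(w,\xi)$ by
\[
 \bigl(w-\gamma(w)\,v_{i,u(w)},\ \ \xi+\gamma(w)\ip{u(w)}{X_i}\bigr).
\]
Then $(R_t,w_t,\xi_t)$ is a Markov process with finitely many jumps. Given the clocks, the value of $w$ before this jump does not depend on $X_i$. Applying \eqref{stein} conditionally on all the other vectors shows that the jump leaves $\E\{\ip{w}{\nabla f(W)}+\xi f(W)\}$ unchanged. We multiply the resulting identity by $\ind_{\varOmega_1}$ and average over the clocks:
\[
 \P(\varOmega_1)\,\E\ip{w_0}{\nabla f(W)}=\E\,\ind_{\varOmega_1}\xi_1f(W)+\E\,\ind_{\varOmega_1}\ip{w_1}{\nabla f(W)} .
\]
In the last term we integrate over $Z$ first and use its regularity. H\"older's inequality then yields
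\begin{equation}\label{transfer}
 \tfrac12|\E\ip{w_0}{\nabla f(W)}|\le|\xi_1|_q\,|f(W)|_{q'}+B\,|w_1\ind_{\varOmega_1}|_2\,|f(W)|_2 .
\end{equation}

\emph{The absorbed part.} We have $\gamma\le\varGamma$, and $\sum_i\sigma_i^2(u)=1$ for every unit $u$. Each index in $R_t$ rings at rate one. Hence \eqref{M1} gives
\[
 \frac{d}{dt}\E e^{s\xi_t}\le Cs^2\,\E e^{s\xi_t},\qquad|s|\le c/\tau .
\]
By \eqref{mom} with $b=1$, it follows that $|\xi_1|_q\le C\sqrt q$.

\emph{The residual.} Let $\varPhi(w)=\cosh(\lambda\|w\|)-1$. The point $w=0$ is absorbing. Consider a state with $w\ne0$ and $\varSigma_R\ge\delta I_p$, and write $u=u(w)$, $\gamma=\gamma(w)$. Then
\[
 \sum_{i\in R}\E\ip{w}{v_{i,u}}=w^\top\varSigma_Ru\ge\delta\|w\|/2 .
\]
For small $c_1$, bound \eqref{M2} applies with $s=\lambda\gamma$. Together with \eqref{cosh}, it gives
\begin{align*}
 \sum_{i\in R}\bigl\{\E\varPhi(w-\gamma v_{i,u})-\varPhi(w)\bigr\}
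 &\le-\tfrac12\delta\lambda\gamma\sinh(\lambda\|w\|)+C\lambda^2\gamma^2\tau^2\cosh(\lambda\|w\|)\\
 &=-\lambda\gamma\sinh(\lambda\|w\|)\,\bigl(\tfrac12\delta-Cc_1\varGamma\bigr).
\end{align*}
Fix $c_1$ so that also $Cc_1\varGamma\le\delta/4$. Since $\tanh t\,\sinh t\ge\cosh t-1$, the last expression is at most $-2\lambda\varPhi(w)$. The indicator of $\varOmega_t$ can only decrease, and $\varPhi\ge0$. Therefore
\[
 \frac{d}{dt}\E\varPhi(w_t)\ind_{\varOmega_t}\le-2\lambda\,\E\varPhi(w_t)\ind_{\varOmega_t},
 \qquad
 \E\varPhi(w_1)\ind_{\varOmega_1}\le e^{-2\lambda}\cosh\lambda\le e^{-\lambda}.
\]
We have $\varPhi(w)\ge\lambda^2\|w\|^2/2$, and $\lambda\ge3$ because $\tau$ is small. Thus $|w_1\ind_{\varOmega_1}|_2\le\frac12e^{-\lambda/2}$. Inserting both estimates in \eqref{transfer} proves the proposition. \qed

\medskip
The next lemma provides the initial vector $Z$. On the line, the fact that three summands suffice for finite Fisher information is due to Bobkov, Chistyakov and G\"otze \cite{BCG}.

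\begin{lemma}\label{Lseed}
Let $Z_1,Z_2,Z_3$ be independent centered log-concave vectors in $\R^p$, each with covariance at least $I_p/32$. Then $Z=Z_1+Z_2+Z_3$ is $(0,Cp)$-regular.
\end{lemma}

\begin{proof}
Inequality \eqref{reg} passes to weak limits. After adding small independent Gaussian vectors, we may assume that $Z_j$ has a smooth positive density $\pi_j=e^{-V_j}$ with $V_j$ convex. Fix a unit vector $u$. We first show that
\begin{equation}\label{bj}
 b_j:=\int_{u^\perp}\sup_t\pi_j(z+tu)\,dz=\tfrac12\E|\partial_uV_j(Z_j)|\le Cp .
\end{equation}
The equality holds because $\pi_j$ is unimodal on lines. Integration by parts gives $\E\ip{\nabla V_j(Z_j)}{Z_j-z}=p$ for every $z$. By convexity, $\E V_j(Z_j)\le\min V_j+p$.

The compact convex set $\{\E g(Z_j)Z_j:|g|\le1/2\}$ has support function $a\mapsto\frac12\E|\ip{a}{Z_j}|\ge c\|a\|$. So it contains $\pm cu$. For the corresponding $g$, the weight $1+g-\E g$ takes values in $[0,2]$ and turns $\pi_j$ into a probability density with mean $\pm cu$. Jensen's inequality gives $V_j(\pm cu)\le\min V_j+2p$. The tangent inequality at a point $z$ now yields
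\[
 c\,|\partial_uV_j(z)|\le2p+\ip{\nabla V_j(z)}{z}.
\]
Taking expectations proves \eqref{bj}.

Next, independently for each $j$, draw a height $h_j$ uniformly from $(0,\pi_j(Z_j))$. Given $h_j$ and the projection of $Z_j$ on $u^\perp$, the coordinate $t_j=\ip{u}{Z_j}$ is uniform on an interval. Its length $\ell_j$ satisfies $\E\ell_j^{-1}=b_j$. Let $\varepsilon_j$ be the distance from $t_j$ to the nearer endpoint, and let $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$. Then $\P(\varepsilon_j\le s)\le2b_js$. Hence $\P(\varepsilon\le s)\le(Cps)^3$ and $|1/\varepsilon|_2\le Cp$.

The weights $\varepsilon_j/\varepsilon$ sum to one. The $j$th weight vanishes at the endpoints of the $j$th interval, and its derivative in $t_j$ is at most $1/\varepsilon$ in absolute value. Integrating by parts in $t_j$, we obtain
\[
 |\E\partial_uf(Z)|\le\sum_{j=1}^3\Bigl|\E\frac{\varepsilon_j}{\varepsilon}\,\partial_uf(Z)\Bigr|
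 \le3\,\E\frac{|f(Z)|}{\varepsilon}\le Cp\,|f(Z)|_2 .\qedhere
\]
\end{proof}

The last lemma converts regularity of two halves of the sum into an expansion of its score. The Gaussian terms are needed only for Theorem~\ref{Tgen}.

\begin{lemma}\label{Lhalves}
Assume $(\mathcal E)$, $(\mathcal C)$, and $2\le q\le\tau^{-2}$. Let $\II_1,\II_2$ partition $\{1,\dots,n\}$. Let $Z_1,Z_2$ be independent $\mathcal N(0,Q/2)$ vectors, independent of the $X_i$, with $0\le Q\le\tau^2I_p$. Suppose that both vectors $W_k=X_{\II_k}+Z_k$ are $(C\sqrt q,e^{-q})_q$-regular. Then the score $\rho$ of $W=W_1+W_2$ satisfies, for each unit $u$ and $r=\ip{u}{\rho-W}$,
\[
 |r|_2\le C\tau q,\qquad\P(|r|>C\tau q)\le e^{-q}.
\]
\end{lemma}

\begin{proof}
Put $\varDelta_k=\sum_{i\in\II_k}(\varSigma_iu-v_{i,u})-Qu/2$. By \eqref{stein}, Gaussian integration by parts, and $\sum_i\varSigma_i=I_p$,
\begin{equation}\label{halves}
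 \E\partial_uf(W)-\E\ip{u}{W}f(W)=\sum_{k=1}^2\E\ip{\varDelta_k}{\nabla f(W)} .
\end{equation}
The terms $\varSigma_iu-v_{i,u}$ are independent and centered, and they also satisfy \eqref{M2}. Adding them one at a time in \eqref{cosh} gives $\E\cosh(s\|\varDelta_k+Qu/2\|)\le e^{C\tau^2s^2}$ for $0\le s\le c/\tau^2$. So $|\varDelta_k|_q\le C\tau\sqrt q$ by \eqref{mom}.

In the $k$th term of \eqref{halves}, integrate first over the other half, which is regular and independent of $\varDelta_k$. H\"older's inequality gives, with $b=C\tau q$,
\begin{equation}\label{rdual}
 |\E rf(W)|\le b\,\bigl\{|f(W)|_{q'}+e^{-q}|f(W)|_2\bigr\}.
\end{equation}
By density, this holds for every square integrable $f$. The choice $f=r$ gives $|r|_2\le2b$. Now take $f=\operatorname{sign}(r)\ind\{|r|>4b\}$, and let $P=\P(|r|>4b)$. If $P>e^{-q}$, then \eqref{rdual} implies $4\le P^{-1/q}+e^{-q}P^{-1/2}<e+1$, a contradiction.
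\end{proof}

\paragraph{Proof of Theorem~\ref{Tscore}.}
Assign the indices to 16 groups independently and uniformly. By \eqref{chernoff}, with positive probability every group $\II$ satisfies $\varSigma_\II\ge I_p/32$. Fix such a partition, and merge the groups into four quarters of four groups each.

Within a quarter, apply Lemma~\ref{Lseed} to the sums over three groups, and Proposition~\ref{Pforget} with $q=\xx$ to the fourth group. The condition $\tau^2(\xx+\log p)\le c$, with $c$ small enough, makes the sum over each quarter $(C\sqrt q,e^{-q})_q$-regular. Merge the quarters into two halves, which inherit this property.

Lemma~\ref{Lhalves} with $Q=0$ proves the first bound in \eqref{stail}. By \eqref{M1} with $s=\pm\sqrt{2\xx}$,
\[
 \P\bigl(|\ip{u}{X}|>\sqrt{2\xx}+C\tau\xx\bigr)\le2e^{-\xx},
\]
which gives the second bound. Constant and truncated linear test functions give $\E\rho=0$ and $\E\rho X^\top=I_p$. Thus $\E\ip{u}{\rho}^2=1+\E r^2$ for $r=\ip{u}{\rho-X}$. The preceding argument with $\xx=2$ shows that $\E r^2\le C\tau^2$.

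It remains to treat $H$. Let $W$ be the sum over one half. Applying \eqref{reg} to its two quarters in turn gives
\[
 \|\E\nabla\partial_uf(W)\|\le Cq\,\bigl\{|f(W)|_{q'}+e^{-q}|f(W)|_2\bigr\}.
\]
Use this bound in \eqref{halves} with $\partial_uf$ in place of $f$. By the Riesz theorem, there is a square integrable function $\widetilde r$ of $X$ such that
\begin{equation}\label{second}
 \E\partial_u^2f(X)-\E\ip{u}{X}\partial_uf(X)=\E\widetilde rf(X),
\end{equation}
and $\widetilde r$ satisfies \eqref{rdual} with $b=C\tau q^{3/2}$. Hence $\E\widetilde r=0$ and $\P(|\widetilde r|>C\tau\xx^{3/2})\le e^{-\xx}$.

The density $\pi=e^{-V}$ is a convolution of two $W^{1,1}$ densities, so it belongs to $W^{2,1}$. It is positive and locally Lipschitz in the interior of its support. There \eqref{second} reads $\partial_u^2\pi/\pi=\ip{u}{X}\ip{u}{\rho}-1+\widetilde r$. Therefore, almost surely,
\[
 u^\top Hu=\ip{u}{\rho}^2-\partial_u^2\pi/\pi=1+\ip{u}{\rho}\,r-\widetilde r .
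\]
Since $\tau\sqrt{\xx}\le1$, the third bound in \eqref{stail} follows from the first two and the bound on $\widetilde r$. The exceptional events have total probability at most $4e^{-\xx}$. Taking expectations gives $\E u^\top Hu=\E\ip{u}{\rho}^2$, which completes \eqref{smean}. \qed

\section{Fisher expansion and sup-norm accuracy}\label{Sfisher}

We return to the model \eqref{model}. From now on, conditions $(\mathcal E)$ and $(\mathcal C)$ refer to the vectors
\begin{equation}\label{white}
 X_i=F^{-1/2}(Y_i-\E Y_i),\qquad X=-F^{-1/2}A .
\end{equation}
They involve only the distribution at the true parameter.

\subsection{Log-concave models}

If the $\mu_i$ are log-concave, then the function $U$ in \eqref{est} is convex. The statistics
\[
 \hups=\nabla U(S),\qquad\widehat V=\nabla^2U(S)
\]
are therefore defined almost surely. They require no pilot estimate and no tuning parameter. Recall that $\sigma_a^2=a^\top F^{-1}a$.

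\begin{theorem}\label{Tmain}
There are absolute constants $C,c>0$ with the following property. Suppose that
\begin{itemize}
\item each $\mu_i$ has a log-concave density on an affine subspace of dimension at most $d$;
\item $\upss\in\varUpsilon$, and $F$ is positive definite;
\item $\xx\ge2$, and $\tau^2=\log(2d)/N$ satisfies $\tau^2(\xx+\log p)\le c$.
\end{itemize}
Then
\begin{equation}\label{var}
 \E\hups=\upss,\qquad F^{-1}\le\Var(\hups)=\E\widehat V\le(1+C\tau^2)F^{-1}.
\end{equation}
For each $a\ne0$, with probability at least $1-4e^{-\xx}$,
\begin{align}
 |\ip{a}{\hups-\upss+F^{-1}A}|&\le C\tau\xx\,\sigma_a,\label{F1}\\
 |\ip{a}{\hups-\upss}|&\le(\sqrt{2\xx}+C\tau\xx)\,\sigma_a,\label{F2}\\
 |a^\top\widehat Va-\sigma_a^2|&\le C\tau\xx^{3/2}\sigma_a^2 .\label{F3}
\end{align}
The Kolmogorov distance between the law of $\ip{a}{\hups-\upss}/(a^\top\widehat Va)^{1/2}$ and $\mathcal N(0,1)$ is at most $C\tau\log^2(1/\tau)$.
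\end{theorem}

\begin{remark}
The statistic $S$ is complete and sufficient, so $\hups$ is the minimum variance unbiased estimator whenever the assumptions hold on all of $\varUpsilon$. For an i.i.d.\ sample this is the case once $n\ge C\log^2(2p)$. The Cram\'er--Rao bound is then attained up to the factor $1+C\log(2p)/n$. This is uniform over all directions, all of $\varUpsilon$, and all log-concave base measures.
\end{remark}

\begin{remark}
The factor $\log(2d)$ enters only through \eqref{KLS}. The theorem holds with any $\tau$ for which $(\mathcal C)$ is true. In particular, one may take $\tau\asymp N^{-1/2}$ whenever the observations satisfy the Kannan--Lov\'asz--Simonovits bound with a dimension-free constant.
\end{remark}

\begin{theorem}\label{Tsup}
Let $a_1,\dots,a_M$ be fixed nonzero vectors, and put $\zz^2=\xx+\log M$ with $\xx\ge2$. Let the conditions of Theorem~\ref{Tmain} hold with $\zz^2$ in place of $\xx$. Then, with probability at least $1-4e^{-\xx}$,
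\[
 \max_{j\le M}\frac{|\ip{a_j}{\hups-\upss+F^{-1}A}|}{\sigma_{a_j}}\le C\tau\zz^2,
 \qquad
 \max_{j\le M}\frac{|\ip{a_j}{\hups-\upss}|}{\sigma_{a_j}}\le\sqrt2\,\zz+C\tau\zz^2 .
\]
\end{theorem}

\begin{remark}
Coordinate vectors give the bound stated in the introduction. Taking for $a_j$ the columns of $F$ gives
\[
 \|D^{-1}\{F(\hups-\upss)+A\}\|_\infty\le C\tau\zz^2 .
\]
For bounded $d$, this is the remainder of \eqref{Sp} in the same range $N\gtrsim\log p$. Here the design is arbitrary, and no $\ell_\infty$ operator norm of $F$ or $F^{-1}$ appears.
\end{remark}

\subsection{Models that are not log-concave}

Without log-concavity, $S$ may have infinite Fisher information or no density at all. Proposition~\ref{Pforget} allows us to repair this with a very small Gaussian perturbation. Let $G$ be a symmetric positive definite matrix, and let $e^{-U_G}$ be the density of $\mu_1*\dots*\mu_n*\mathcal N(0,G^2)$. With an independent standard Gaussian vector $\zeta$, define
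\[
 \hups_G=\nabla U_G(S+G\zeta).
\]

\begin{theorem}\label{Tgen}
Let the measures $\mu_i$ in \eqref{model} be arbitrary, and let $\xx\ge2$. Suppose that
\begin{itemize}
\item the vectors \eqref{white} satisfy $(\mathcal E)$ and $(\mathcal C)$;
\item $G^2\le\tau^2F$ and $\|G\upss\|\le e^{-\xx}$;
\item $\tau^2\{\xx+\log(pB)\}\le c$, where $B=1+\|G^{-1}F^{1/2}\|$.
\end{itemize}
Then, for each $a$, with probability at least $1-4e^{-\xx}$,
\[
 |\ip{a}{\hups_G-\upss+F^{-1}A}|\le C\tau\xx\,\sigma_a .
\]
The constants depend only on $\varkappa$.
\end{theorem}

\begin{remark}
Crude prior bounds suffice to choose $G$. Suppose that $\|\upss\|$, $\|F\|$ and $\|F^{-1}\|$ are at most $K$. Then $G=\tau e^{-\xx}K^{-1}I_p$ is admissible as soon as $\tau^2\{\xx+\log(pK)\}\le c$.
\end{remark}

\subsection{Fisher expansion. Proofs}

\paragraph{Proof of Theorem~\ref{Tmain}.}
Exponential tilts and affine maps preserve log-concavity. So the vectors \eqref{white} are log-concave, and $\|\varSigma_i\|\le1/N$ by \eqref{N}. By \eqref{KLS}, condition $(\mathcal C)$ holds with a constant multiple of $\tau$.

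The density of $S$ is $\exp\{\ip{\upss}{s}-\phi(\upss)-U(s)\}$. In the notation of Theorem~\ref{Tscore}, this means that
\[
 \rho=F^{1/2}(\hups-\upss),\qquad H=F^{1/2}\widehat VF^{1/2}.
\]
Thus \eqref{var} is \eqref{smean}, and \eqref{F1}--\eqref{F3} are \eqref{stail} with $u=F^{-1/2}a/\sigma_a$.

For the last claim, apply these bounds with $\xx=\log(1/\tau)$. This value is admissible after decreasing $c$. With probability at least $1-4\tau$, the studentized statistic differs from $\ip{u}{X}$ by at most $C\tau\xx^2$. Also,
\[
 \sum_i\E|\ip{u}{X_i}|^3\le C\sum_i\sigma_i^3(u)\le C\tau .
\]
The Berry--Esseen theorem finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{Tsup}.}
Apply \eqref{F1} and \eqref{F2} at the level $\zz^2$ to each $a_j$, and take a union bound. \qed

\paragraph{Proof of Theorem~\ref{Tgen}.}
Replace $G\zeta$ by an independent vector $Y_0\sim\mathcal N(G^2\upss,G^2)$. By Pinsker's inequality, this changes the probability of any event by at most $\|G\upss\|/2\le e^{-\xx}$. The law of $Y_0$ is the exponential tilt of $\mathcal N(0,G^2)$ by $\upss$. Therefore $S+Y_0$ has a density proportional to $\exp\{\ip{\upss}{s}-U_G(s)\}$.

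Put $Z=F^{-1/2}(Y_0-\E Y_0)$. Its covariance is $Q=F^{-1/2}G^2F^{-1/2}\le\tau^2I_p$. The score of $X+Z$ is
\[
 \rho=F^{1/2}\{\nabla U_G(S+Y_0)-\upss\}.
\]
Write $Z=Z_1+Z_2$ with independent $\mathcal N(0,Q/2)$ terms. By Gaussian integration by parts, each $Z_k$ is $(0,\sqrt2B)$-regular. By \eqref{chernoff}, the indices can be split into two sets with $\varSigma_{\II_k}\ge I_p/32$. Proposition~\ref{Pforget} shows that $X_{\II_k}+Z_k$ is $(C\sqrt q,e^{-q})_q$-regular for $q=\xx$.

Lemma~\ref{Lhalves} now gives $|\ip{u}{\rho-X-Z}|\le C\tau\xx$ outside an event of probability $e^{-\xx}$. Also, $|\ip{u}{Z}|\le\tau\sqrt{2\xx}$ outside an event of probability $2e^{-\xx}$. It remains to take $u=F^{-1/2}a/\sigma_a$. \qed

\section{Two obstructions}\label{Sobst}

This section explains why we change the estimator and why we impose a condition on the noise.

\subsection{The maximum likelihood estimator}

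Let every $\mu_i$ be Lebesgue measure on $(-\infty,0)^p$, and let $n\ge3$. At $\upss=(1,\dots,1)^\top$ we have $F=nI_p$. The variables $|S_j|$ are independent and gamma distributed with shape $n$. The two estimators are
\[
 \widetilde\ups_j=n/|S_j|,\qquad\hups_j=(n-1)/|S_j| .
\]
In the direction $a=p^{-1/2}(1,\dots,1)^\top$, the MLE has bias $\sqrt p/(n-1)$ and standard deviation of order $n^{-1/2}$. An orthogonal change of parameter makes $a$ a coordinate vector and leaves $F=nI_p$. So the MLE violates \eqref{fisher} for $p\gg n$, and it is inconsistent in the sup-norm for $p\gg n^2$, although the information matrix is diagonal.

The same model can be viewed as $np$ scalar observations, with $d=1$ and $N=n$. With $X_{(j)}=(n-|S_j|)/\sqrt n$, one has exactly
\[
 \sqrt n\,(\hups_j-1)-X_{(j)}=\frac{X_{(j)}^2-1}{\sqrt n-X_{(j)}} .
\]
Hence the order $\xx/\sqrt N$ in \eqref{F1} cannot be improved for $d=1$.

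\subsection{Euclidean smoothness alone}

Let $\xi$ be uniform on $[0,1]$, and let $\zeta$ be an independent standard Gaussian vector in $\R^{p-1}$. Let every $\mu_i$ be the law of $(\xi,\sqrt{1+\xi}\,\zeta)$. For $\ups=(t,z)\in\R\times\R^{p-1}$,
\[
 \phi_i(t,z)=\|z\|^2/2+\psi(t+\|z\|^2/2),\qquad\psi(s)=\log\frac{e^s-1}{s}.
\]
On the ball $\|\ups\|\le2$, the eigenvalues of $\nabla^2\phi_i$ lie between absolute positive constants. The third derivatives along unit vectors are bounded there by an absolute constant. In these Euclidean terms the model is uniformly well behaved in $p$.

\begin{proposition}\label{Plower}
In this model, let $p\ge2$ and $r^2=\min\{1,\sqrt{p-1}/(4n)\}$. Every estimator $\widehat t$ of the first coordinate satisfies
\[
 \sup_{\|\ups\|\le2}\P_\ups\bigl(|\widehat t-t|\ge r^2/4\bigr)\ge0.4 .
\]
\end{proposition}

\begin{remark}
Root-$n$ accuracy thus requires $n\gtrsim p$. This agrees with Theorem~\ref{Tgen}. At $\upss=0$, the norm of one observation fluctuates on the scale $\sqrt p$, so $(\mathcal C)$ forces $\tau\ge c\sqrt{p/n}$.
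\end{remark}

\paragraph{Proof of Proposition~\ref{Plower}.}
Put $m=p-1$. Compare $\ups=0$ with the mixture over $\ups=(-r^2/2,z)$, where $z$ is uniform on $\{\pm r/\sqrt m\}^m$. All these points lie in the ball. Write $Y_i=(\xi_i,Y_i')$ and $T=\sum_i(1+\xi_i)\le2n$. The likelihood ratio of $(-r^2/2,z)$ to $0$ is
\[
 L_z=\exp\Bigl\{\sum_i\ip{z}{Y_i'}-Tr^2/2\Bigr\}.
\]
Conditioning on the $\xi_i$ gives $\E_0L_zL_{z'}=\E_0e^{T\ip{z}{z'}}$. Averaging over independent $z,z'$ shows that the $\chi^2$-divergence of the mixture from $\P_0$ satisfies
\[
 1+\chi^2=\E_0\cosh^m(Tr^2/m)\le\exp(2n^2r^4/m)\le e^{1/8}.
\]
The total variation distance is therefore less than $0.2$. The first coordinates under the two hypotheses differ by $r^2/2$, so the two error probabilities at the level $r^2/4$ sum to at least $0.8$. \qed

\appendix

\section{Ranking from graded pairwise comparisons}\label{Arank}

Consider items $0,1,\dots,p$ with skills $\ups_j$, normalized by $\ups_0=0$. The $i$th comparison involves the items $j_i$ and $m_i$. It returns a real margin $y_i$ with density proportional to
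\[
 g(y)\exp\{(\ups_{j_i}-\ups_{m_i})\,y\},
\]
where $g$ is a known log-concave function, for example the indicator of $[-1,1]$. Such generalized Bradley--Terry models are studied in \cite{Fa}. We assume that the comparison graph is connected and that $\upss\in\varUpsilon$.

This is the model \eqref{model} with $d=1$ and $Y_i=y_i(e_{j_i}-e_{m_i})$, where $e_1,\dots,e_p$ are the coordinate vectors and $e_0=0$. Regard each comparison as an edge with conductance $\Var(y_i)$. The effective resistance between $j$ and $m$, and the effective sample size, are given by
\[
 \mathcal R_{jm}=(e_j-e_m)^\top F^{-1}(e_j-e_m),\qquad N^{-1}=\max_i\Var(y_i)\,\mathcal R_{j_im_i}.
\]
There are at most $p^2$ pairs of items, so Theorem~\ref{Tsup} yields the following result.

\begin{theorem}
Let $\xx\ge2$, $\zz^2=\xx+2\log p$, and $N\ge C\zz^2$. Then $\E\hups=\upss$, and with probability at least $1-4e^{-\xx}$, for all $j\ne m$,
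\begin{align*}
 |\ip{e_j-e_m}{\hups-\upss+F^{-1}A}|&\le C\zz^2\sqrt{\mathcal R_{jm}/N},\\
 |\ip{e_j-e_m}{\hups-\upss}|&\le\bigl(\sqrt2\,\zz+C\zz^2/\sqrt N\bigr)\sqrt{\mathcal R_{jm}} .
\end{align*}
\end{theorem}

The expansion is centered at the true skills, and no penalty is used. The graph and the range of the skills enter the assumptions only through $N$.

\section{External results}\label{Atools}

\paragraph{Log-concave vectors.}
Affine images and independent sums of log-concave vectors are log-concave. Every centered log-concave real variable $\eta$ satisfies $|\eta|_r\le Cr|\eta|_1$ for $r\ge1$, with an absolute constant $C$; see Borell \cite{Bo}.

\paragraph{Isoperimetry.}
Let $Z$ have a log-concave density on $\R^d$. Klartag's theorem \cite{Kl}, in its functional form, states that for locally Lipschitz $f$
\[
 \inf_m\E|f(Z)-m|\le C\sqrt{\log(2d)\,\|\Var(Z)\|}\;\E\|\nabla f(Z)\| .
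\]
The gradient along a subspace is no longer than the full gradient, so this implies \eqref{KLS}.

\paragraph{Matrix Chernoff bound.}
Let $M_i$ be independent random $p\times p$ matrices with $0\le M_i\le bI_p$ and $\sum_i\E M_i\ge mI_p$. By Tropp \cite{Tr},
\begin{equation}\label{chernoff}
 \P\Bigl(\lambda_{\min}\Bigl(\sum_iM_i\Bigr)\le m/2\Bigr)\le p\,e^{-m/(8b)} .
\end{equation}

\end{document}
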